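# A Short Proof of Nearly Minimax Optimal Regret for Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit UCBVI-$\gamma$, the algorithm of He, Zhou and Gu for tabular discounted Markov decision processes (MDPs), and give a short proof of its $\tilde O(\sqrt{SAT}/(1-\gamma)^{1.5})$ regret bound. Here $S$ and $A$ count the states and actions, $T$ counts the steps, and $\gamma$ is the discount factor. The proof adds to the update rule a small multiple of its own square. This cancels the empirical variance in the bonus at every step and leaves a single linear recursion. The algorithm is unchanged, and the resulting bound has smaller constants and one term fewer than the original. We also give a short proof of the matching lower bound.

## 1 Introduction

In online reinforcement learning for a discounted MDP, an agent must learn from a single trajectory that never restarts. Liu and Su (2020) showed that regret $\tilde O(\sqrt{SAT}/(1-\gamma)^{2.5})$, in the normalization used here, is achievable. He, Zhou and Gu (2021) then introduced UCBVI-$\gamma$. Their main theorem lowers the exponent from $2.5$ to $1.5$, and a companion lower bound shows that $1.5$ is optimal.

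The proof of their main theorem is long for two reasons. First, optimism is proved jointly with a separate regret bound for every state. Second, the variances in the bonus are compared with those of the learner's own value function, which are then summed by a law of total variance and a blocking argument.

In this paper, we show that both steps can be omitted. Up to logarithms and smaller terms, the update reads
$$v\le r+\gamma(\hat pV+b),\qquad b\lesssim\lambda\operatorname{Var}_{\hat p}(V)+\frac1{\lambda n},$$
where $\hat p$ is the empirical transition law, $n$ is the visit count, and $\lambda>0$ is arbitrary. Squaring the update produces $(\hat pV)^2=\hat p(V^2)-\operatorname{Var}_{\hat p}(V)$, which contains the same variance with the opposite sign. Hence $v+\lambda v^2$ obeys a recursion in which no variance occurs. This leads to the first two of our three contributions.

- We prove the main theorem of He et al. for the same algorithm, parameters and confidence level. The only external tool is the empirical Bernstein inequality for i.i.d. variables.
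- The proof removes the term of order $\sqrt T/(1-\gamma)^2$ from their bound. It also shows that the correction term in their bonus may be deleted.
- We give a short proof of their lower bound, using an instance that reduces directly to parallel bandit problems.

Table 1 compares the two proofs of the upper bound.

**Notation.** Throughout, $H=1/(1-\gamma)$, $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. Logarithms are natural, and $\tilde O$ suppresses logarithmic factors. If $\nu$ is a probability vector on the states, or the zero vector, we write $\nu f=\sum_s\nu(s)f(s)$ and $\operatorname{Var}_\nu(f)=\nu(f^2)-(\nu f)^2$.

## 2 Related Work

*Table 1: Two proofs of the regret bound for UCBVI-$\gamma$.*

| | He et al. (2021) | This paper |
|---|---|---|
| Optimism | induction coupled with per-state regret bounds | direct induction |
| Variances | a total variance lemma and two comparison lemmas | cancel within each step |
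| Concentration events | nine, plus those used for optimism | three |
| Conclusion | five-term decomposition and a quadratic inequality | sum of one linear recursion |
| Constants in (4.4) | $752,\ 60,\ 4$ | $194,\ 16,\ 0$ |

**Regret for discounted MDPs.** Later work obtains the minimax rate with other algorithms. Ji and Li (2023) gave a model-free algorithm whose lower-order terms depend better on $SA$, and Ma and Lee (2026) gave a Bayesian algorithm. Zamir, Zurek and Chen (2026) proved variance-dependent bounds for the regret notion of Liu and Su, with sharper lower-order terms than ours. They bound the regret in terms of the cumulative true variance of $V^*$, and then bound that variance separately. We are not aware of an earlier short proof for UCBVI-$\gamma$ itself.

**Techniques from episodic MDPs.** Several ingredients of our proof are known.

- Azar, Osband and Munos (2017) introduced UCBVI. They also introduced the device of paying a factor $1+O(1/H)$ to pass from the empirical to the true mean of a nonnegative function.
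- Zhang, Ji and Du (2021) discovered that a Bernstein bonus gives optimism without a correction term, by a monotonicity argument. Lemma 5.2 expresses their observation through the triangle inequality.
- Lee and Oh (2025) separate the variance from the visit count with a free parameter, and control variances by differences of squared value functions. Theirs is the closest earlier argument. It treats an episodic algorithm with no empirical variance in its bonus, and uses a quasi-optimism induction, bounds on true variances and six concentration events.

We also borrow the telescoping of decreasing value estimates from He et al. What we add is to square the algorithm's own update *before* passing to the true transition law. As a result, no true variance and no sum of variances appears, and one martingale inequality along the trajectory suffices.

**Lower bounds.** Our instance builds on the two-state MDP of Jaksch, Ortner and Auer (2010), which Liu and Su and He et al. also use. We select among its copies uniformly at random, as Dann and Brunskill (2015) do in the episodic case. The averaging argument is that of Auer et al. (2002).

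## 3 Preliminaries

A discounted MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a discount factor $\gamma\in(0,1)$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown transition kernel $\mathbb P$. A policy $\pi$ chooses $a_t$ as a function of the history $(s_1,a_1,\dots,s_t)$, and then $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$. Let $\mathbb E_t$ denote expectation given this history. The value of $\pi$ at step $t$ is
$$Y_t=V_t^\pi(s_t)=\mathbb E_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i}).$$
The optimal values are the unique solution of
$$Q^*(s,a)=r(s,a)+\gamma\,\mathbb P(\cdot|s,a)V^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
Since the continuation of a policy after any history is again a policy,
$$Y_t=r(s_t,a_t)+\gamma\,\mathbb E_tY_{t+1},\qquad 0\le Y_t\le V^*(s_t)\le H.\tag{3.1}$$

## 4 Main Results

### 4.1 Algorithm

We recall the algorithm of He et al. Let $N_t(s)$, $N_t(s,a)$ and $N_t(s,a,s')$ count the indices $i\le t$ with $s_i=s$, with $(s_i,a_i)=(s,a)$, and with $(s_i,a_i,s_{i+1})=(s,a,s')$, respectively. Given parameters $U$ and $\beta$, put
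$$C_t(s)=\min\Big\{\frac{100\beta H^5}{N_t(s)\vee1},\,H^2\Big\}.$$
For a step $t$ and a pair $(s,a)$ we abbreviate
$$n=N_t(s,a)\vee1,\qquad \hat p=\frac{N_t(s,a,\cdot)}{n},\qquad p=\mathbb P(\cdot|s,a),$$
$$b=\sqrt{\frac{8U\operatorname{Var}_{\hat p}(V_t)}{n}}+\frac{8UH}{n}+\sqrt{\frac{8\,\hat pC_t}{n}}.\tag{4.1}$$
Note that $\hat p=0$ for an unvisited pair.

**Algorithm 1 (UCBVI-$\gamma$).** Start from $Q_1\equiv H$, and write $V_t(s)=\max_aQ_t(s,a)$. For $t=1,2,\dots$:

1. Play $a_t\in\arg\max_aQ_t(s_t,a)$, with any fixed rule for ties, and observe $s_{t+1}$.
2. For every pair $(s,a)$, set
$$Q_{t+1}(s,a)=\min\big\{Q_t(s,a),\ r(s,a)+\gamma(\hat pV_t+b)\big\}.\tag{4.2}$$

In particular, $0\le V_{t+1}\le V_t\le H$ for all $t$.

### 4.2 Regret Analysis

**Definition 4.1.** The regret of a policy $\pi$ is $\operatorname{Regret}(T)=\sum_{t=1}^T\big[V^*(s_t)-V_t^\pi(s_t)\big]$.

**Theorem 4.2.** Let $T\ge2$, $\delta\in(0,1)$ and $U=\log\big(40SAT^3\log^2T/(\delta(1-\gamma)^2)\big)$. For any $\beta\ge0$, with probability at least $1-\delta$, UCBVI-$\gamma$ satisfies
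$$\operatorname{Regret}(T)\le\frac{16U\sqrt{SAT}}{(1-\gamma)^{1.5}}+\frac{80S^2AU^2}{(1-\gamma)^3}+\frac{114SU\sqrt{A\beta}}{(1-\gamma)^{3.5}}.\tag{4.3}$$

**Remark 4.3.** The main theorem of He et al. takes the same $U$, which is defined only for $T\ge2$, and $\beta=S^2A^2U^5$. It states that, with probability at least $1-\delta$,
$$\operatorname{Regret}(T)\le\frac{752S^2A^{1.5}U^{3.5}}{(1-\gamma)^{3.5}}+\frac{60U\sqrt{SAT}}{(1-\gamma)^{1.5}}+\frac{4\sqrt{TU}}{(1-\gamma)^2}.\tag{4.4}$$
For this $\beta$, (4.3) gives (4.4) with $194,16,0$ in place of $752,60,4$. Since the last term disappears, the minimax rate no longer requires $SA=\Omega(H)$. The choice $\beta=0$ deletes the third term of the bonus, and attains the minimax rate up to logarithms once $T\ge S^3AH^3$.

The leading term is optimal up to logarithmic factors.

**Theorem 4.4.** Let $S\ge2$, $A\ge30$, $\gamma\ge2/3$ and $T\ge SA/(1-\gamma)$. For every algorithm there are an MDP with $S$ states and $A$ actions, and an initial state, such that
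$$\mathbb E[\operatorname{Regret}(T)]\ge\frac{\sqrt{SAT}}{1000(1-\gamma)^{1.5}}.$$

**Remark 4.5.** Applied with $2S$ states, the size of their instance, Theorem 4.4 implies the lower bound of He et al. Their version has constant $1/10000$, subtracts two further terms, and requires $T$ to exceed $SA/(1-\gamma)^4$ by logarithmic factors.

## 5 Proof of the Main Results

This section derives both theorems from a few lemmas, which are proved in Appendices A and B.

### 5.1 Proof of Theorem 4.2

If $T\le64SAU^2H$, then (4.3) follows from $\operatorname{Regret}(T)\le HT$. We therefore assume $T>64SAU^2H$ and set
$$\varepsilon=\frac1{6H},\qquad \lambda=2U\sqrt{\frac{SA}{HT}}\le\frac1{4H},\qquad \eta=\frac1{2H+4\sqrt{\beta H^5/A}}\le\frac1{2H}.$$
Since $T\ge2$ and $40\log^22>19$, we also have
$$e^{-U}\le\frac{\delta}{19SAT^3},\qquad U\ge4+\log T.\tag{5.1}$$
Define the potential $\Phi_t$ and, for $t\ge2$, a delayed version $Z_t$ of $\Phi_{t+1}$ by
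$$W_t=V_t+\lambda V_t^2,\qquad \Phi_t=W_t(s_t)-Y_t,\qquad Z_t=\big[(W_{t-1}+\eta C_{t-1})(s_{t+1})-Y_{t+1}\big]_+.$$
All three are at most $2H$, and $W_t$ is nonnegative and nonincreasing in $t$.

The first lemma contains all the probability estimates that we need.

**Lemma 5.1.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\in[T]$ and all $s,a,s'$,
$$|(\hat p-p)V^*|\le\sqrt{\frac{2U\operatorname{Var}_{\hat p}(V^*)}n}+\frac{3UH}n,\tag{5.2}$$
$$\hat p(s')\le(1+\varepsilon)p(s')+\frac{6UH}n,\tag{5.3}$$
and on which
$$(1-\varepsilon)\sum_{t=2}^T\mathbb E_tZ_t\le\sum_{t=2}^TZ_t+12UH^2.\tag{5.4}$$

The second lemma gives optimism and bounds the estimation error in terms of the bonus.

**Lemma 5.2.** On $\mathcal E$, we have $V_t\ge V^*$ for all $t\in[T+1]$. Moreover, for all $t\in[T]$ and all $(s,a)$,
$$|(\hat p-p)V^*|\le\frac b2+\sqrt{\frac{2UH\,\hat p(V_t-V^*)}n}.\tag{5.5}$$

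The third lemma is the recursion from which the variance has been cancelled.

**Lemma 5.3.** Let $K=8U/\lambda+8/\eta+31SUH^2$. On $\mathcal E$, for $2\le t\le T$,
$$\Phi_t\le\gamma(1+\varepsilon)^2\,\mathbb E_tZ_t+2\lambda H+\frac{K}{N_{t-1}(s_t,a_t)\vee1}.$$

It remains to sum this recursion on $\mathcal E$. By Lemma 5.2 and (3.1), $\Phi_t\ge V^*(s_t)-Y_t\ge0$ for $t\in[T+1]$. Hence
$$\operatorname{Regret}(T)\le R:=\sum_{t=1}^T\Phi_t.$$

We use two counting bounds:
$$\sum_{t=2}^T\frac1{N_{t-1}(s_t,a_t)\vee1}\le SAU,\qquad \sum_{t=2}^T\frac1{N_{t-1}(s_{t+1})\vee1}\le SU.\tag{5.6}$$
Indeed, at the $k$-th visit to a given pair or state, the count in the denominator is at least $k-2$, and $\sum_{k=1}^{T+1}1/((k-2)\vee1)\le3+\log T\le U$.

Next, we have
$$Z_t=\Phi_{t+1}+(W_{t-1}-W_{t+1})(s_{t+1})+\eta C_{t-1}(s_{t+1}),$$
because all three terms on the right are nonnegative. The middle term is at most $\sum_s(W_{t-1}-W_{t+1})(s)$, which telescopes in $t$. Together with (5.6), this gives
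$$\sum_{t=2}^TZ_t\le R+2H+4SH+100\eta\beta H^5SU.\tag{5.7}$$

Finally, since $\gamma=1-6\varepsilon\le(1-3\varepsilon)^2$ and $(1-\varepsilon)^3\ge1-3\varepsilon$,
$$\frac{\gamma(1+\varepsilon)^2}{1-\varepsilon}\le\frac{\gamma}{(1-\varepsilon)^3}\le1-3\varepsilon=1-\frac1{2H}.\tag{5.8}$$

Sum Lemma 5.3 over $t$, add $\Phi_1\le2H$, and apply (5.4) and (5.6)–(5.8). Moving the multiple of $R$ to the left, we obtain
$$
\begin{aligned}
\frac R{2H}&\le\Big(2\lambda HT+\frac{8SAU^2}\lambda\Big)+\Big(100\eta\beta H^5SU+\frac{8SAU}\eta\Big)\\
&\qquad+31S^2AU^2H^2+4H+4SH+12UH^2\\
&\le8U\sqrt{SAHT}+57SU\sqrt{A\beta H^5}+31S^2AU^2H^2+36SAUH^2.
\end{aligned}
$$
The second inequality holds because the first bracket equals $8U\sqrt{SAHT}$ and the second bracket is at most $(25+32)SU\sqrt{A\beta H^5}+16SAUH$. As $U\ge4$, the last two terms total at most $40S^2AU^2H^2$. Multiplying by $2H$ proves (4.3). ∎

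### 5.2 Proof of Theorem 4.4

Let $m=S-1$, $q=1-\gamma\le1/3$ and $\kappa=\sqrt{qmA/(48T)}$. The assumption on $T$ gives $\kappa\le q$ and $T\ge12H$.

For $\theta\in\mathcal A^m$, define an MDP on $\{0\}\cup[m]$ as follows.

- The reward is $1$ in state $0$, and $0$ elsewhere.
- From state $0$, the next state is $0$ with probability $\gamma$.
- From state $i\in[m]$ under action $a$, the next state is $0$ with probability $q+\kappa\mathbf 1\{a=\theta_i\}$.
- In both cases, the remaining probability is spread uniformly over $[m]$.

Draw $s_1$ uniformly from $[m]$. Let $e_t(\theta)=\Pr_\theta(s_t\ne0,\ a_t\ne\theta_{s_t})$ be the probability of a mistake at step $t$. The next two lemmas show that mistakes are costly and frequent.

**Lemma 5.4.** For every $\theta$, we have $\mathbb E_\theta[\operatorname{Regret}(T)]\ge H\Delta\big(\sum_{t=1}^Te_t(\theta)-H\big)$, where $\Delta\ge\kappa H/6$.

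**Lemma 5.5.** For every $t\in[T]$, the average of $e_t(\theta)$ over $\theta\in\mathcal A^m$ is at least $1/6$.

By Lemma 5.5, some $\theta$ has $\sum_te_t(\theta)\ge T/6$. For this $\theta$, Lemma 5.4 and $T\ge12H$ give
$$\mathbb E_\theta[\operatorname{Regret}(T)]\ge\frac{\kappa H^2T}{72}=\frac{H^{1.5}\sqrt{mAT}}{72\sqrt{48}}\ge\frac{H^{1.5}\sqrt{SAT}}{1000},$$
where the last step uses $m\ge S/2$. By averaging, the same bound holds for some fixed initial state. ∎

## 6 Conclusions and Future Work

The regret bound for UCBVI-$\gamma$ follows from one recursion for $V_t+\lambda V_t^2$, in which the empirical variance cancels at every step. We have not tried to optimize the lower-order terms. It would be interesting to know whether an equally short argument yields variance-dependent bounds such as those of Zamir et al. (2026).

## Appendix A: Proof of Lemmas in Section 5.1

We use two standard concentration inequalities.

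**Lemma A.1** (Empirical Bernstein inequality; Audibert, Munos and Szepesvári, 2009, Theorem 1). Let $X_1,\dots,X_n$ be i.i.d. in $[0,M]$, with sample mean $\bar X$ and $\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. For any $x>0$, with probability at least $1-3e^{-x}$,
$$|\bar X-\mathbb EX_1|\le\sqrt{2\hat\sigma^2x/n}+3Mx/n.$$

**Lemma A.2** (Multiplicative Chernoff bound). Let $X_1,\dots,X_n\in[0,M]$ be adapted to a filtration $(\mathcal G_i)$, and let $\mu_i=\mathbb E[X_i|\mathcal G_{i-1}]$. For $\varepsilon\in(0,1]$ and $x>0$, each of the following holds with probability at least $1-e^{-x}$:
$$\sum_iX_i\le(1+\varepsilon)\sum_i\mu_i+\frac{Mx}\varepsilon,\qquad (1-\varepsilon)\sum_i\mu_i\le\sum_iX_i+\frac{Mx}\varepsilon.$$

*Proof.* Scale so that $M=1$, and let $\alpha=\pm\varepsilon$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{\alpha X_i}|\mathcal G_{i-1}]\le e^{(\alpha+\varepsilon^2)\mu_i}$. Thus $\exp\big(\alpha\sum_iX_i-(\alpha+\varepsilon^2)\sum_i\mu_i\big)$ has mean at most $1$, and Markov's inequality gives both claims. ∎

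### A.1 Proof of Lemma 5.1

For each $(s,a)$, draw in advance an i.i.d. sequence from $p$, and use its $k$-th entry as the next state at the $k$-th visit to $(s,a)$. This does not change the law of the trajectory. After $n\ge1$ visits, $\hat p$ is the empirical law of the first $n$ entries.

Take $x=U$. For fixed $(s,a)$ and $n\in[T]$, Lemma A.1 applied to the values of $V^*$ gives (5.2), and Lemma A.2 applied to the indicators of $s'$ gives (5.3). For an unvisited pair, both inequalities are trivial because $\hat p=0$ and $n=1$.

The variable $Z_t$ always lies in $[0,2H]$ and is determined by the history up to $s_{t+1}$. So Lemma A.2 also gives (5.4).

By a union bound, (5.1) and $T\ge S$, the total failure probability is at most
$$(3SAT+S^2AT+1)e^{-U}\le\frac{5S\delta}{19T^2}\le\delta.\qquad∎$$

### A.2 Proof of Lemma 5.2

We show by induction that $Q_t\ge Q^*$, which is clear for $t=1$. Suppose it holds for some $t\le T$, so that $D=V_t-V^*$ takes values in $[0,H]$. The triangle inequality for standard deviations and the bound $\operatorname{Var}_{\hat p}(D)\le\hat p(D^2)\le H\hat pD$ give
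$$\sqrt{\operatorname{Var}_{\hat p}(V^*)}\le\sqrt{\operatorname{Var}_{\hat p}(V_t)}+\sqrt{H\,\hat pD}.$$
Substituting this into (5.2) and comparing with (4.1) proves (5.5).

By the AM–GM inequality, the square root in (5.5) is at most $\hat pD+UH/(2n)\le\hat pD+b/2$. Therefore
$$pV^*\le\hat pV^*+\hat pD+b=\hat pV_t+b.$$
Both entries of the minimum in (4.2) are thus at least $Q^*(s,a)$, which completes the induction. ∎

### A.3 Proof of Lemma 5.3

Let $n,\hat p,p,b$ refer to step $t-1$ and the pair $(s_t,a_t)$. Write
$$v=V_t(s_t),\qquad r=r(s_t,a_t),\qquad V=V_{t-1},\qquad C=C_{t-1},\qquad D=V-V^*\ge0.$$
Since $a_t$ is greedy, (4.2) gives
$$v=Q_t(s_t,a_t)\le r+\gamma(\hat pV+b).\tag{A.1}$$

*The update.* By AM–GM, the square root in (5.5) is at most $\varepsilon\hat pD+3UH^2/n$. Writing $\hat pV=\hat pV^*+\hat pD$ in (A.1), we get
$$v\le r+\gamma\Big[pV^*+(1+\varepsilon)\hat pD+\frac{3b}2+\frac{3UH^2}n\Big].\tag{A.2}$$

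*Its square.* Put $y=\gamma\hat pV$. By (A.1), $v-y\le1+\gamma b$. Since $0\le v\le H$,
$$v^2\le y^2+2v(v-y)\le\gamma(\hat pV)^2+2H(1+\gamma b).$$
Multiplying by $\lambda$ and using $2\lambda H\le1/2$, we get
$$\lambda v^2\le2\lambda H+\gamma\Big[\lambda\hat p(V^2)-\lambda\operatorname{Var}_{\hat p}(V)+\frac b2\Big].\tag{A.3}$$

*The bonus.* Applying AM–GM to the two square roots in (4.1), we get
$$2b\le\lambda\operatorname{Var}_{\hat p}(V)+\eta\,\hat pC+\frac{8U/\lambda+8/\eta+16UH}n.\tag{A.4}$$

Now add (A.2) and (A.3), and substitute (A.4). The variances cancel. With $f=D+\lambda V^2+\eta C$, which takes values in $[0,2H]$, what remains is
$$
\begin{aligned}
W_t(s_t)&\le r+\gamma pV^*+\gamma(1+\varepsilon)\hat pf+2\lambda H+\frac{8U/\lambda+8/\eta+19UH^2}n\\
&\le r+\gamma pV^*+\gamma(1+\varepsilon)^2pf+2\lambda H+\frac Kn.
\end{aligned}
$$
The second inequality holds because (5.3) gives $\hat pf\le(1+\varepsilon)pf+12SUH^2/n$, and $\gamma(1+\varepsilon)\le1$.

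Finally, subtract $Y_t=r+\gamma\mathbb E_tY_{t+1}$. The function $f$ is determined by the history up to $s_t$, so $pf=\mathbb E_tf(s_{t+1})$. Also, $V^*(s_{t+1})-Y_{t+1}\ge0$ by (3.1). Hence
$$\Phi_t\le\gamma(1+\varepsilon)^2\,\mathbb E_t\big[(V^*+f)(s_{t+1})-Y_{t+1}\big]+2\lambda H+\frac Kn.$$
Since $V^*+f=W_{t-1}+\eta C_{t-1}$, the expression in square brackets is always at most $Z_t$. ∎

## Appendix B: Proof of Lemmas in Section 5.2

### B.1 Proof of Lemma 5.4

The Bellman optimality equation is solved by $V^*(i)=u$ for $i\in[m]$ and $V^*(0)=u+w$, where
$$w=\frac1{q+\gamma(2q+\kappa)}\ge\frac H4,\qquad u=\gamma H(q+\kappa)w.$$
Thus $V^*(s_t)-Q^*(s_t,a_t)$ equals $\Delta=\gamma\kappa w\ge\kappa H/6$ at a mistake, and equals zero otherwise.

Let $g_t=\mathbb E_\theta[V^*(s_t)-Y_t]\in[0,H]$. By (3.1), $g_t=\Delta e_t(\theta)+\gamma g_{t+1}$, and iterating gives $g_1\le\Delta H$. Summing the same identity over $t\le T$ yields
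$$(1-\gamma)\sum_{t=1}^Tg_t=\Delta\sum_{t=1}^Te_t(\theta)+\gamma(g_{T+1}-g_1)\ge\Delta\Big(\sum_{t=1}^Te_t(\theta)-H\Big).\qquad∎$$

### B.2 Proof of Lemma 5.5

If the algorithm is randomized, include its random seed in the history. Let $x_t=\Pr_\theta(s_t\ne0)$. Then $x_1=1$ and
$$x_{t+1}\ge(1-2q)x_t+q(1-x_t)=q+(1-3q)x_t,$$
so $x_t\ge1/3$ for all $t$.

Let $\pi_t(i)$ be the action that the algorithm would take at step $t$ if $s_t=i$. It is determined by the history before $s_t$. Given that history, $s_t=i$ has probability at most $1/m$ for each $i\in[m]$. Therefore
$$e_t(\theta)\ge\frac13-\frac1m\sum_{i=1}^m\Pr\nolimits_\theta\big(\pi_t(i)=\theta_i\big).\tag{B.1}$$

Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. Let $P_a$ be the law of the history up to $s_{T+1}$ when $\theta_i=a$. Let $P_\varnothing$ be its law when every action at $i$ leads to state $0$ with probability $q$. The chain rule for relative entropy gives
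$$\mathrm{KL}(P_\varnothing\|P_a)=\mathbb E_\varnothing[N_T(i,a)]\;\mathrm{kl}(q,q+\kappa),$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Bounding it by the $\chi^2$-divergence and using $q\le q+\kappa\le1-q$, we have
$$\mathrm{kl}(q,q+\kappa)\le\frac{\kappa^2}{(q+\kappa)(1-q-\kappa)}\le\frac{\kappa^2}{q(1-q)}\le\frac{3\kappa^2}{2q}.$$
Since $\sum_a\mathbb E_\varnothing[N_T(i,a)]\le T/m$, the average of $\mathrm{KL}(P_\varnothing\|P_a)$ over $a$ is at most $3\kappa^2T/(2qmA)=1/32$.

Pinsker's inequality states that $P_a(E)\le P_\varnothing(E)+\sqrt{\mathrm{KL}(P_\varnothing\|P_a)/2}$ for every event $E$. Together with Jensen's inequality, it yields
$$\frac1A\sum_aP_a\big(\pi_t(i)=a\big)\le\frac1A+\frac18<\frac16.$$
Averaging (B.1) over $\theta$ now proves the lemma. ∎
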